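# Minimax Individual Regret of Multitask Contextual Bandits under Sparse Heterogeneity: Every Arm Changes the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits deployed at many sites can learn faster by sharing data. Huang et al. (2023) study $M$ bandit instances in dimension $d$ whose parameters differ from a global parameter in at most $s$ coordinates. Under a diversity condition and for large horizons $T$, they obtain regret of order $\sqrt{(s+d/M)T}$ for every instance. For arm-specific parameters, we show that no algorithm can extend this guarantee beyond two arms, even with standard Gaussian contexts. For each fixed number of arms $K\ge3$, we determine the minimax individual regret up to logarithmic factors, for all $s\ge1$, $M$, $T$ and $d\ge 2K$. With three arms it is
$$\min\Big\{T,\ \sqrt{dT},\ \sqrt{sT}+(d/M)^{2/5}T^{3/5}+s^{3/7}M^{-1/7}T^{4/7}\Big\},$$
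and every further arm changes the exponents. This rate follows from matching bounds on the trade-off between the regret of one instance and that of the others. The last term comes from sparse deviations that cancel the shared signal on average. The matching algorithm explores in thin tubes of contexts and removes the bias due to heterogeneity by randomly halving the set of exploring instances.

## 1 Introduction

Hospitals choosing treatments and stores choosing promotions face closely related decision problems at many sites. Most covariates may act in the same way everywhere, while a few have site-specific effects. This structure is called *sparse heterogeneity* (Bastani, 2021; Xu and Bastani, 2021). A site that shares its data will want a bound on its own regret, which a bound on the average over sites does not provide.

Huang et al. (2023) give such a bound. Their algorithm MOLARBandit has regret $\widetilde O(d+\sqrt{(s+d/M)T})$ on every instance simultaneously, and they prove a lower bound matching the second term. They treat two models. In Model-C each arm has its own context, and in Model-P each arm has its own parameter. Both analyses assume that the contexts are diverse enough for greedy play to explore. They describe this kind of assumption as a simplification, and suggest that their method extends to algorithms with exploration phases.

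In Model-P the assumption has a restrictive consequence. It requires, for all parameters, all arms $a$ and all unit vectors $v$, that
$$\mathbb P\big(\langle x,v\rangle^2\,\mathbf 1(a\text{ is optimal at }x)\ge\mu\big)\ge c_x$$
for positive constants $\mu,c_x$ (Huang et al., 2023, Appendix I). Gaussian contexts satisfy this when $K=2$. When $K\ge3$, no distribution does: take the parameters $e_1,-e_1,0,\dots,0$, with $a=3$ and $v=e_1$. Their Model-P upper bound therefore covers only two arms.

For a single bandit this gap is harmless, since deliberate exploration gives regret $\widetilde O(\sqrt{dT})$ for every fixed $K$. We show that the multitask rate cannot be restored in this way, and we find the rate that replaces it.

### 1.1 Contributions

We consider Model-P with standard Gaussian contexts and a fixed number $K\ge3$ of arms.

- **Minimax rate.** Up to logarithmic factors, the minimax individual regret is the minimum of $T$, $\sqrt{dT}$ and
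$$\Psi_K:=\sqrt{sT}+\Big(\frac dM\Big)^{\frac{K-1}{3K-4}}T^{\frac{2K-3}{3K-4}}+\Big(\frac{s^K}{M^{K-2}}\Big)^{\frac1{3K-2}}T^{\frac{2K-2}{3K-2}}. \tag{1}$$
Setting $K=2$ in (1) gives the rate of Huang et al. (2023); see Table 1.

- **Trade-off between instances.** We find the smallest regret attainable for one instance when all instances must have regret at most $T\Gamma$. With three arms, $s\le d/M$, $T\ge d$ and $M$ large, keeping the two-arm rate for even one instance forces linear regret on some instance.

- **A cost of heterogeneity that is absent with two arms.** The last term in (1) does not involve $d$. We prove its necessity by an information bound for adaptively sampled mixtures, and attain it with a multilevel estimator.

| Setting | Minimax individual regret |
|---|---|
| One instance, fixed $K$ | $\sqrt{dT}$ |
| $K=2$, $T\ge d^2/(s+d/M)$ (Huang et al., 2023) | $\sqrt{sT}+(d/M)^{1/2}T^{1/2}$ |
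| $K=3$ (Corollary 1) | $\sqrt{sT}+(d/M)^{2/5}T^{3/5}+s^{3/7}M^{-1/7}T^{4/7}$ |
| $K=4$ (Corollary 1) | $\sqrt{sT}+(d/M)^{3/8}T^{5/8}+s^{2/5}M^{-1/5}T^{3/5}$ |

*Table 1: Model-P with Gaussian contexts. All rates are capped at $T\wedge\sqrt{dT}$, and logarithmic factors are omitted.*

### 1.2 Related Works

**Sparse Heterogeneity.** Xu and Bastani (2021) introduced sparsely heterogeneous multitask bandits, and analyzed them under margin and arm-optimality assumptions. Huang et al. (2023) is the closest work. To our knowledge, its lower bound $\sqrt{(s+d/M)T}$ was the best available for our problem. Two of our three hard cases build on its sparse and homogeneous cases. Recent work on multitask regression treats predictor-specific sharing (Li and Li, 2026) and degenerate designs (Kim, 2026). There the data are given and cost no regret.

**Greedy Play & the Cost of Exploration.** Bastani et al. (2021) show that covariate diversity makes greedy play rate-optimal with two arms, and that with more arms it succeeds with some probability. Raghavan et al. (2018), Jung et al. (2020) and Baek and Farias (2021) study how one group may bear the cost of exploring for another. Réda et al. (2022) study agents whose objectives depend on each other's rewards. Regret above $\sqrt T$ due to informative but costly actions is familiar from sparse linear bandits (Hao et al., 2020). In our problem each instance alone has $\sqrt T$ regret, and the new exponents describe how the benefit of collaboration decays.

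**Techniques.** Our estimator adapts multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) and Maurey's idea of approximating an average by a random sub-average (Pisier, 1981). Hiding a signal by matching moments goes back at least to Lepski et al. (1999). Kotekal and Gao (2024) use related constructions for mean-shift contamination. Lee and Valiant (2021) prove lower bounds for adaptive sampling from a population of unknown coins, a problem similar in spirit to our third hard case.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $a_+=a\vee0$. The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $e_j$ is the $j$-th canonical basis vector. The projections onto a subspace $U$ and its orthogonal complement are $P_U$ and $P_U^\perp$. We write $\operatorname{avg}_S$ for an average over $m\in S$.

Throughout, $K\ge3$, $d\ge2K$, $1\le s\le d$, and
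$$r:=K-2,\qquad \ell:=\ln(8dMT).$$
The positive constants $c,C$ depend only on $K$ and may change between occurrences.

A *dictionary* is a finite set $\mathcal D\subset\mathbb R^d$ with $|\mathcal D|\ge2$. We let $\Sigma_q(\mathcal D)$ be the union of the subspaces $E$ spanned by at most $q$ of its elements, and $\Pi_q(z)$ a nearest point to $z$ in this union. We put $\|z\|_{\mathcal D,q}=\max_E\|P_Ez\|$, with the maximum over the same subspaces.

## 2 Multitask Linear Regression with Selected Samples

We first study the estimation problem that arises from exploration. A task observes responses only for selected covariates, and large samples are affordable for only a few tasks.

Call a random vector $Z$ a *measurement of $\gamma\in\mathbb R^d$ of size $n>0$* if $\mathbb EZ=\gamma$ and, for every fixed dictionary $\mathcal D$ and $q\ge1$,
$$\mathbb E\|Z-\gamma\|^2\le d/n,\qquad \mathbb E\|Z-\gamma\|_{\mathcal D,q}^2\le q\ln|\mathcal D|/n .$$
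Selection based on a subspace yields a measurement of the parameter outside that subspace.

**Lemma 1 (Selected samples).** *Let $y_t=\langle x_t,\beta\rangle+\varepsilon_t$ for $t\in[n]$, where $\beta\in\mathbb B$ and all $x_t\sim\mathcal N(0,I_d)$ and $\varepsilon_t\sim\mathcal N(0,1)$ are independent. Suppose that membership of $x$ in a set $\mathcal A$ depends only on $P_Ux$, that $\|P_Ux\|\le2$ on $\mathcal A$, and that $u:=\mathbb P(x_t\in\mathcal A)>0$. Then*
$$Z=\frac1{nu}\sum_{t=1}^n\mathbf 1(x_t\in\mathcal A)\,y_t\,P_U^\perp x_t \tag{2}$$
*is a measurement of $P_U^\perp\beta$ of size $cnu$.*

Let the tasks form a set $S_0$ whose cardinality is a power of two, with parameters $\gamma^{(m)}$.

**Condition 1 (Sparse differences).** For a known dictionary $\mathcal D$ and integer $q\ge 1$, we have $\gamma^{(m)}-\gamma^{(m')}\in\Sigma_q(\mathcal D)$ for all $m,m'\in S_0$.

**Condition 2 (Nested sampling).** For $0\le j<L$, the set $S_{j+1}$ is a uniformly random half of $S_j$. For $m\in S_0$ and $0\le j\le L$, the vector $Z_j^{(m)}$ is a measurement of $\gamma^{(m)}$ of size $n_j$. The measurements are independent of each other and of the sets. Only those with $m\in S_j$ are observed.

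### 2.1 Algorithm Overview

The average parameter over $S_0$ can be estimated accurately from many small samples, but it need not be close to any task in a sparse sense. The average over the small set $S_L$ differs sparsely from every task, but estimating it directly would cost a variance proportional to $d$. We move from the first average to the second in steps, each of which involves only sparse differences.

**Algorithm 1: Random halving.**

1. For $j<L$, let $m_j=\min S_j$ and compute $\widehat\delta_j^{(m)}=\Pi_q\big(Z_j^{(m)}-Z_j^{(m_j)}\big)$ for $m\in S_j$.
2. Output
$$\widehat\gamma=\operatorname{avg}_{S_0}Z_0^{(m)}+\sum_{j<L}\Big(\operatorname{avg}_{S_{j+1}}\widehat\delta_j^{(m)}-\operatorname{avg}_{S_j}\widehat\delta_j^{(m)}\Big).$$

We also use a task-wise estimator based on a single level:
$$\widetilde\gamma^{(m')}=\operatorname{avg}_{S_0}\Big(Z_0^{(m)}-\Pi_q\big(Z_0^{(m)}-Z_0^{(m')}\big)\Big). \tag{3}$$

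### 2.2 Analysis of Estimation Error

**Proposition 1 (Error bounds).** *Under Conditions 1 and 2,*
$$\mathbb E\big\|\widehat\gamma-\operatorname{avg}_{S_L}\gamma^{(m)}\big\|\le\sqrt{\frac d{|S_0|n_0}}+8\sum_{j<L}\sqrt{\frac{q\ln|\mathcal D|}{|S_j|n_j}}, \tag{4}$$
*and for every $m\in S_0$,*
$$\mathbb E\big\|\widetilde\gamma^{(m)}-\gamma^{(m)}\big\|\le\sqrt{\frac d{|S_0|n_0}}+6\sqrt{\frac{q\ln|\mathcal D|}{n_0}}. \tag{5}$$

Lemma 1 and Proposition 1 are proved in Appendix B. In (4), the dimension enters polynomially only at the first level, where all tasks contribute.

## 3 Linear Contextual Bandits

There are $M$ instances, all active in every round. In round $t\in[T]$, the algorithm sees a context $x_t^{(m)}$ for each instance. Using these contexts, all past data and its own randomness, it chooses arms $a_t^{(m)}\in[K]$ and observes
$$y_t^{(m)}=\big\langle x_t^{(m)},\beta^{(m,a_t^{(m)})}\big\rangle+\varepsilon_t^{(m)}.$$

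**Condition 3 (Sparse heterogeneity & boundedness).** For each arm $a$ there is an unknown $\beta^{\star,(a)}$ such that $\|\beta^{(m,a)}-\beta^{\star,(a)}\|_0\le s$ and $\|\beta^{(m,a)}\|\le1$ for all $m$.

**Condition 4 (Gaussian contexts and noise).** All $x_t^{(m)}\sim\mathcal N(0,I_d)$ and $\varepsilon_t^{(m)}\sim\mathcal N(0,1)$ are independent.

The individual regret of an algorithm $A$ is
$$R_T^{(m)}=\sum_{t=1}^T\max_{a\in[K]}\big\langle x_t^{(m)},\beta^{(m,a)}-\beta^{(m,a_t^{(m)})}\big\rangle .$$
Let $\overline R^{(m)}(A)$ be the supremum of $\mathbb ER_T^{(m)}$ over parameters satisfying Condition 3. The minimax individual regret is
$$\mathcal R:=\inf_A\max_{m\in[M]}\overline R^{(m)}(A).$$
For a per-round regret budget $\Gamma\in(0,1]$, define the *effective dimension*
$$\kappa(\Gamma):=s+\frac d{M\,\Gamma^{(K-2)/(K-1)}}+\frac s{(M\Gamma)^{(K-2)/K}}. \tag{6}$$

### 3.1 Algorithm Overview

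An arm may be optimal with probability zero. However, it is always nearly optimal on a tube of codimension $K-2$.

**Lemma 2 (Exploration tubes).** *Let $b_1,\dots,b_K\in\mathbb B$, and let $U$ be a $(K-1)$-dimensional subspace containing their pairwise differences. For each $a\in[K]$ and $\rho\in(0,1]$ there is a set $\mathcal A_a(\rho)$ satisfying the requirements of Lemma 1, with Gaussian measure between $c\rho^r$ and $C\rho^r$, on which $\max_{a'}\langle x,b_{a'}-b_a\rangle\le2\rho$.*

Thus an instance can sample any arm in a fraction $u$ of the rounds at a per-round cost of order $u^{1+1/r}$. If all instances spend the budget $\Gamma$, they collect about $MT\Gamma^{r/(r+1)}$ samples, which explains the second term of (6). Since the cost is convex in $u$, large samples from one instance are expensive. Such samples are needed to detect small deviations, which leads to the third term.

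Write $\kappa=\kappa(\Gamma)$ and assume $\kappa<d\wedge T$, which implies $M\ge2$. In the other case the instances need not collaborate. Fix $S_0\subseteq\{2,\dots,M\}$ whose size $M_0\ge M/2$ is a power of two. Let $L\ge0$ be the least integer with $2^{-L}M_0\le\kappa/s$. Divide time into batches of lengths $H,2H,4H,\dots$, where $H=\lceil\kappa\rceil+K(L+2)$.

**Algorithm 2: One batch of length $n$.** Put
$$\Gamma_n=\Gamma\vee\sqrt{\kappa/n},\qquad\rho_j=1\wedge(2^j\Gamma_n)^{1/(r+1)},$$
and reserve $K(L+2)$ consecutive slots of $n'=\lfloor n/(K(L+2))\rfloor$ rounds each.

1. *Pilot.* In slot $a\in[K]$, every $m\in S_0$ pulls arm $a$ in the first $\lceil n'\Gamma_n\rceil$ rounds. Form (2) with $U=\{0\}$ and $\mathcal A=\mathbb R^d$. Apply (3) with the canonical basis and $q=2s$, and project onto $\mathbb B$ to obtain $b^{(m,a)}$. Let $U^{(m)}$ and $\mathcal A^{(m)}_a(\cdot)$ be given by Lemma 2 for $b^{(m,1)},\dots,b^{(m,K)}$.

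2. *Tubes.* Draw fresh random halves $S_1\supset\dots\supset S_L$. Assign one remaining slot to each pair $(j,a)$ with $0\le j\le L$. In that slot, each $m\in S_j$ pulls arm $a$ whenever its context lies in $\mathcal A_a^{(m)}(\rho_j)$, and then forms (2).

3. *Aggregation.* Let $\mathcal D$ consist of the canonical basis and a basis of each $U^{(m)}$. For each arm, run Algorithm 1 with $q=2s+2K$ to get $\widehat\gamma_a$. Let $\mathcal F$ be a smallest $(1/T)$-net of $\Sigma_{q'}(\mathcal D)\cap2\mathbb B$, where $q'=\lceil(K+2)\kappa\rceil$. Pass to the next batch the policies
$$x\mapsto\arg\max_a\langle x,\widehat\gamma_a+f_a\rangle,\qquad f_1,\dots,f_K\in\mathcal F .$$

4. *Other rounds.* Whenever Steps 1 and 2 prescribe no pull, an instance follows its own copy of EXP4 (Lemma A.3) over the policies from the previous batch, with rewards clipped to $[-2\sqrt\ell,2\sqrt\ell]$. In the first batch it pulls arm 1 instead.

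The purpose of this algorithm is to show that our lower bound is tight. It uses $s$, $T$ and the context distribution, and it is not computationally efficient.

### 3.2 Regret Analysis

**Theorem 1 (Individual regret upper bound).** *Under Conditions 3 and 4, for every $\Gamma\in(0,1]$ there is an algorithm $A$ such that, with $\bar\kappa=\kappa(\Gamma)\wedge d\wedge T$,*
$$\overline R^{(1)}(A)\le C\ell^2\sqrt{\bar\kappa T},\qquad\max_m\overline R^{(m)}(A)\le C\ell^2\big(T\Gamma+\sqrt{\bar\kappa T}\big).$$

The proof is in Appendix C.2. The few instances in the deepest sets $S_j$ may exceed the budget, and the random choice of these sets spreads that cost evenly in expectation.

### 3.3 Lower Bound

**Theorem 2 (Individual regret lower bound).** *Under Conditions 3 and 4, let $\Gamma\in(0,1]$, and let $A$ be any algorithm with $\max_m\overline R^{(m)}(A)\le T\Gamma$. Then for every $m\in[M]$,*
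$$\overline R^{(m)}(A)\ge c\sqrt{T\,\min\Big\{d,\ T,\ s+\frac d{M\Gamma^{(K-2)/(K-1)}}+\frac s{(\ell^3M\Gamma)^{(K-2)/K}}\Big\}} .$$

In our construction, one instance must compare arm $K$, whose parameter $\theta$ is small, with arms whose parameters are zero. For all other instances, the first $K-1$ arms form a simplex centered at zero, so arm $K$ is cheap to pull only near a subspace of codimension $K-2$. This requires only one heterogeneous coordinate per arm.

We use three priors for arm $K$. In the *sparse* case, only the distinguished instance carries $\theta$. In the *homogeneous* case, all instances carry it. In the *cancelling* case, each other instance adds to $\theta$ a random $s$-sparse deviation with mean $-\theta$. Its information about $\theta$ is then initially quadratic in its number of pulls, so small samples are nearly useless. The proof is in Appendix C.3.

Solving $T\Gamma^2\approx\kappa(\Gamma)$ gives the minimax rate.

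**Corollary 1 (Minimax individual regret).** *With $\Psi_K$ as in (1),*
$$c\,\ell^{-1}\min\{T,\sqrt{dT},\Psi_K\}\le\mathcal R\le C\ell^2\min\{T,\sqrt{dT},\Psi_K\}.$$

Every term is needed. For example, take $K=3$, $s=1$ and $d=M^{3/7}$. The rate grows as $T^{1/2}$ until $T=M^2$, as $T^{4/7}$ until $T=M^3$, and as $T^{3/5}$ until $T=dM^4$. It equals $\sqrt{dT}$ afterwards.

**Corollary 2 (Limits of collaboration).** *The following hold even for $s=1$.*

1. *If $T\ge dM^{2(K-1)/(K-2)}$, then $\mathcal R\ge c\sqrt{dT}$.*
2. *If $T\ge d$ and $\overline R^{(1)}(A)\le\lambda\sqrt{dT/M}$ with $1\le\lambda\le c\sqrt M$, then $\max_m\overline R^{(m)}(A)\ge cT\lambda^{-2(K-1)/(K-2)}$.*

With two arms, collaboration gains a factor $\sqrt{M\wedge(d/s)}$, up to logarithms, at all large horizons. With three or more arms, the worst-case gain eventually disappears.

## 4 Conclusion

We determined the minimax individual regret of sparsely heterogeneous contextual bandits with arm-specific parameters and Gaussian contexts. The rate $\sqrt{(s+d/M)T}$ is particular to two arms, and every additional arm changes the exponents. It remains open whether the new rates can be attained in polynomial time or without knowing $s$. Unequal activation probabilities and a growing number of arms are also left open.

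## Appendix A: Technical Lemmas

**Lemma A.1 (Sparse projection).** *If $v\in\Sigma_q(\mathcal D)$, then $\|\Pi_q(v+\xi)-v\|\le2\|\xi\|_{\mathcal D,2q}$.*

*Proof.* Let $e=\Pi_q(v+\xi)-v\in\Sigma_{2q}(\mathcal D)$. From $\|\xi-e\|^2\le\|\xi\|^2$ we get $\|e\|^2\le2\langle\xi,e\rangle\le2\|e\|\,\|\xi\|_{\mathcal D,2q}$. ∎

**Lemma A.2 (Gaussian mixtures).** *Let $\pi$ be a probability vector on $[B]$, let $|w_j|\le W$ for all $j$, and put $F=D_{\rm KL}\big(\sum_j\pi_j\mathcal N(w_j,1)\,\|\,\mathcal N(0,1)\big)$. Then $F\le W^2/2$. If also $\sum_jw_j=0$ and $\pi_j\propto e^{\Lambda_j}$ with $\max_j|\Lambda_j|\le\lambda$, then*
$$F\le16\lambda^2W^2+W^4/2 .$$

*Proof.* The first bound follows from convexity. For the second, $D_{\rm KL}\le\ln(1+\chi^2)$ and Hoeffding's lemma give
$$F\le\ln\sum_{j,j'}\pi_j\pi_{j'}e^{w_jw_{j'}}\le\Big(\sum_j\pi_jw_j\Big)^2+W^4/2 .$$
Moreover, $\sum_j\pi_jw_j=\sum_j(\pi_j-1/B)w_j$ and $\sum_j|\pi_j-1/B|\le2\wedge(e^{2\lambda}-1)\le4\lambda$. ∎

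**Lemma A.3 (EXP4; Auer et al., 2002; Lattimore and Szepesvári, 2020, Theorem 18.1).** *Fix $n$ contexts, $n$ reward vectors in $[0,1]^K$ and $N$ policies. EXP4, tuned using only $n,K,N$ and observing only the rewards of its chosen arms, has expected total reward at least that of the best policy minus $\sqrt{2nK\ln N}$.*

## Appendix B: Results on Linear Regression

### B.1 Proof of Lemma 1

Let $\gamma=P_U^\perp\beta$. Since $P_U^\perp x_t$ is centered and independent of $(P_Ux_t,\varepsilon_t)$, we have $\mathbb EZ=\gamma$.

Put $v=\gamma/\|\gamma\|$, with $v=0$ if $\gamma=0$, and let $Q=P_U^\perp-vv^\top$. The vector $Qx_t$ is independent of $(\mathbf 1(x_t\in\mathcal A),y_t,\langle v,x_t\rangle)$. Hence $Z-\gamma$ has the law of $\alpha v+\sigma QG$, where $G\sim\mathcal N(0,I_d)$ is independent of
$$\alpha=\frac1{nu}\sum_t\mathbf 1(x_t\in\mathcal A)y_t\langle v,x_t\rangle-\|\gamma\|,\qquad\sigma^2=\frac1{(nu)^2}\sum_t\mathbf 1(x_t\in\mathcal A)y_t^2 .$$
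Given $x_t\in\mathcal A$, both $y_t$ and $\langle v,x_t\rangle$ have fourth moments bounded by an absolute constant. As $\mathbb E\alpha=0$, it follows that $\mathbb E\alpha^2+\mathbb E\sigma^2\le C/(nu)$.

Clearly $\mathbb E\|QG\|^2\le d$. If $\dim E\le q$, then $\mathbb E\exp(\|P_EQG\|^2/4)\le2^{q/2}$. There are at most $|\mathcal D|^q$ relevant subspaces, so Jensen's inequality gives $\mathbb E\|QG\|_{\mathcal D,q}^2\le6q\ln|\mathcal D|$. Both required bounds follow. ∎

### B.2 Proof of Proposition 1

For $m,m'\in S_0$, let $e_j^{m,m'}=\Pi_q(Z_j^{(m)}-Z_j^{(m')})-(\gamma^{(m)}-\gamma^{(m')})$. By Lemma A.1,
$$\mathbb E\|e_j^{m,m'}\|^2\le32q\ln|\mathcal D|/n_j .$$
By independence, $\bar\xi=\operatorname{avg}_{S_0}(Z_0^{(m)}-\gamma^{(m)})$ satisfies $\mathbb E\|\bar\xi\|^2\le d/(|S_0|n_0)$. Since $\widetilde\gamma^{(m')}-\gamma^{(m')}=\bar\xi-\operatorname{avg}_{S_0}e_0^{m,m'}$, we obtain (5).

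For (4), telescoping gives
$$\widehat\gamma-\operatorname{avg}_{S_L}\gamma^{(m)}=\bar\xi+\sum_{j<L}\Big(\operatorname{avg}_{S_{j+1}}e_j^{m,m_j}-\operatorname{avg}_{S_j}e_j^{m,m_j}\Big).$$
Given $S_j$ and the measurements, the $j$-th summand is the error of a sample mean under sampling without replacement. Its conditional second moment is at most $(2/|S_j|)\operatorname{avg}_{S_j}\|e_j^{m,m_j}\|^2$. As $S_j$ is independent of the measurements, this has expectation at most $64q\ln|\mathcal D|/(|S_j|n_j)$. The triangle inequality gives (4). ∎

## Appendix C: Results on Contextual Bandits

### C.1 Proof of Lemma 2

There are $K-1$ vectors $b_{a'}-b_a$ with $a'\ne a$. Choose a unit vector $w\in U$ orthogonal to $K-2$ of them, with its sign chosen so that its inner product with the last is nonpositive. Define
$$\mathcal A_a(\rho)=\{x:0\le\langle x,w\rangle\le1,\ \|P_{U\cap w^\perp}x\|\le\rho\}.$$
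Since $U\cap w^\perp$ has dimension $r$, the Gaussian measure of this set is of order $\rho^r$. On the set, $\|P_Ux\|\le\sqrt2$ and $\langle x,b_{a'}-b_a\rangle\le\rho\|b_{a'}-b_a\|\le2\rho$. ∎

### C.2 Proof of Theorem 1

Any algorithm has expected regret at most $C$ per round. A policy that is greedy for fixed vectors $f_1,\dots,f_K$ has expected regret at most
$$2\sum_a\|f_a-\beta^{(m,a)}\| \tag{7}$$
per round. Each potential reward is centered Gaussian with variance at most 2, so clipping changes it by at most $Ce^{-\ell}\le C/T$ in expectation.

Suppose first that $\kappa\ge d\wedge T$. If $T\le d$, any algorithm works. Otherwise, each instance runs EXP4 over the greedy policies given by a $(1/T)$-net of $\mathbb B$. By Lemma A.3 and (7), its regret is at most $C\ell\sqrt{dT}$.

Now suppose $\kappa<d\wedge T$ and use Algorithm 2. We have $L\le C\ell$, $\ln|\mathcal D|\le C\ell$ and $H\le C\ell\kappa$. The first batch therefore costs at most $C(H\wedge T)\le C\sqrt{\ell\kappa T}$, and we may assume $T>H$. Extending the last batch to its full length only increases the regret, and every batch then has length at most $2T$. In a batch of length $n$, we have $n'\ge cn/\ell$ and $\Gamma_n\le1$.

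**Cost of exploration.** Let $\eta_m=\sum_a\|b^{(m,a)}-\beta^{(m,a)}\|$. Lemma 1, (5) and $s+d/M\le\kappa\le n\Gamma_n^2$ give
$$\mathbb E\eta_m\le C\sqrt{\frac{d/M+s\ell}{n'\Gamma_n}}\le C\ell\sqrt{\Gamma_n}\le C\ell\rho_0,$$
where the last step uses $r\ge1$. The pilot pulls cost at most $Cn\Gamma_n$, since $n\Gamma_n\ge1$.

Condition on the pilot data. On a tube of radius $\rho_j$, the prescribed pull has regret at most $2\rho_j+2\sum_a|\langle x,b^{(m,a)}-\beta^{(m,a)}\rangle|$. Given that $x$ lies in the tube, $P_{U^{(m)}}x$ is bounded and $P_{U^{(m)}}^\perp x$ keeps its Gaussian law. The prescribed pulls in a level-$j$ slot thus cost at most $C\rho_j^r(\rho_j+\eta_m)$ per round in expectation.

Each $m\in S_0$ belongs to $S_j$ with probability $2^{-j}$, independently of the pilot data. Also, $2^{-j}\rho_j^{r+1}\le\Gamma_n$ and $\rho_0\le\rho_j$. All prescribed pulls of an instance in the batch therefore cost at most
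$$C\ell n\Gamma_n\le C\ell\big(n\Gamma+\sqrt{\kappa n}\big). \tag{8}$$
Instance 1 has no prescribed pulls.

**Accuracy of the policies.** Condition on the pilot data, and let $\gamma^{(m,a)}=P_{U^{(m)}}^\perp\beta^{(m,a)}$. Then $\gamma^{(m,a)}-\beta^{\star,(a)}\in\Sigma_{s+K}(\mathcal D)$, so Condition 1 holds. For $m\in S_0\setminus S_j$, define $Z_j^{(m)}$ as the value that (2) would have taken had $m$ belonged to $S_j$. Condition 2 then holds with $n_j=cn\rho_j^r/\ell$, by Lemmas 1 and 2.

By (6), $d/(M_0n_0)\le C\ell\kappa/n$. Put $B=\kappa/s\ge1$. For $j<L$ we have $|S_j|>B$, and (6) gives $M\Gamma\ge B^{-(r+2)/r}$. Hence
$$|S_j|\rho_j^r=|S_j|\wedge\Big(|S_j|^{\frac1{r+1}}(M_0\Gamma_n)^{\frac r{r+1}}\Big)\ge\frac cB .$$
Thus $q\ln|\mathcal D|/(|S_j|n_j)\le C\ell^2\kappa/n$. Writing $\bar\gamma_a=\operatorname{avg}_{S_L}\gamma^{(m,a)}$, we obtain from (4)
$$\mathbb E\|\widehat\gamma_a-\bar\gamma_a\|\le C\ell^2\sqrt{\kappa/n}.$$

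For every $m\in[M]$, the vector $\beta^{(m,a)}-\bar\gamma_a$ has norm at most 2. It is a combination of at most $s+|S_L|(s+K)\le q'$ dictionary elements, so it lies within $1/T$ of $\mathcal F$. By (7), the class passed to the next batch contains a policy whose per-round regret on instance $m$ has expectation at most $C\ell^2\sqrt{\kappa/n}$. The volume bound $|\mathcal F|\le(5T|\mathcal D|)^{q'}$ shows that the logarithm of the number of policies is at most $C\kappa\ell$.

**Bounding the total regret.** Consider a batch of length $n$ after the first. In rounds with a prescribed pull, ignore the choice of EXP4 and give it a constant reward. These rounds and the policy classes are determined by the contexts, the noise and the random halves. They do not depend on the randomness of EXP4, so Lemma A.3 applies conditionally, after rescaling the clipped rewards.

Compare EXP4 with the policy found above. That policy is independent of the current contexts, and its regret over a subset of rounds is at most its regret over all rounds. The rounds without a prescribed pull therefore cost at most
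$$C\sqrt\ell\,\sqrt{n\kappa\ell}+C\ell^2\sqrt{\kappa n}+C\le C\ell^2\sqrt{\kappa n}.$$
Adding (8) and summing over the doubling batches proves both bounds. ∎

### C.3 Proof of Theorem 2

After relabeling, take $m=1$. Fix any $\Delta$ with
$$6\overline R^{(1)}(A)/T<\Delta\le7\Gamma .$$
It suffices to bound $T\Delta^2$ below by $c$ times the minimum in the theorem, and then let $\Delta$ decrease to the left endpoint. We may assume
$$T\Delta^2\le(d\wedge T)/100, \tag{9}$$
since otherwise this bound already holds. In particular, $\Delta\le1/10$. We will show that $T\Delta^2$ is at least a constant times each of the three summands.

**The common construction.** For $a\in[K-1]$, put $v_a=(e_a-e_{a+1})/2$, with indices taken cyclically in $[K-1]$. Set
$$\beta^{\star,(a)}=e_a/2,\qquad\beta^{(1,a)}=0,\qquad\beta^{(m,a)}=v_a\quad(m\ge2).$$
Each of these instance parameters differs from the global parameter in one coordinate.

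Let $g(x)=\max_{a<K}\langle x,v_a\rangle$. Since $\sum_av_a=0$, the inequality $g(x)\le\rho$ forces every $\langle x,v_a\rangle$ into $[-r\rho,\rho]$. The vectors $v_1,\dots,v_r$ are linearly independent, so
$$\mathbb P(g(x)\le\rho)\le C\rho^r\qquad\text{for all }\rho\ge0. \tag{10}$$

All parameters of arm $K$ will vanish on the first $K-1$ coordinates, so their mean rewards are independent of $g(x)$. Fix $k\le d/2$ of the other coordinates. Let $\theta$ have independent uniform entries $\pm h$ on them, with $h=\Delta/\sqrt k$, and zeros elsewhere. Set $\beta^{(1,K)}=\theta$. Each case below specifies $k$ and the remaining parameters.

Let $\mathcal H_t$ be the transcript through round $t$, including the random seed of $A$. Let $I=I(\theta;\mathcal H_T)$ be the mutual information.

**Lemma C.1 (Low regret requires information).** *If the prior is supported on parameters satisfying Condition 3, then $I>k/8$.*

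*Proof.* Put $\bar\theta_t=\mathbb E[\theta\mid\mathcal H_{t-1}]$. The contexts of round $t$ are independent of $(\theta,\mathcal H_{t-1})$. Hence the expected reward of instance 1 in that round is at most $\mathbb E\langle x_t^{(1)},\bar\theta_t\rangle_+=\mathbb E\|\bar\theta_t\|/\sqrt{2\pi}$. The optimal expected reward is $\Delta/\sqrt{2\pi}$.

By Pinsker's inequality and the independence of the coordinates of $\theta$,
$$\mathbb E\|\bar\theta_t\|^2\le2h^2\sum_jI(\theta_j;\mathcal H_{t-1})\le2\Delta^2I/k .$$
If $I\le k/8$, the Bayes regret is at least $T\Delta/(2\sqrt{2\pi})\ge T\Delta/6>\overline R^{(1)}(A)$, a contradiction. ∎

In the first two cases, $\theta$ determines all parameters. Comparing with the transcript law in which arm $K$ has parameter zero in every instance, the chain rule gives
$$I\le\frac12\,\mathbb E\sum_{m,t}\langle x_t^{(m)},\beta^{(m,K)}\rangle^2\,\mathbf 1(a_t^{(m)}=K). \tag{11}$$

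**The sparse case.** Take $k=s\wedge\lfloor d/2\rfloor$, and $\beta^{\star,(K)}=\beta^{(m,K)}=0$ for $m\ge2$. Then (11) gives $I\le T\Delta^2/2$, so $T\Delta^2>k/4$. By (9), this rules out $k=\lfloor d/2\rfloor$. Hence
$$T\Delta^2>s/4. \tag{12}$$

**The homogeneous case.** Take $k=\lfloor d/2\rfloor$, and $\beta^{\star,(K)}=\beta^{(m,K)}=\theta$ for all $m$. Put $\rho_\star=\Gamma^{1/(r+1)}$, so that $\Delta\le7\rho_\star$.

Fix $m\ge2$ and a round, with context $x$, action $a$ and instantaneous regret $\mathrm{reg}$. Let $\zeta=\langle x,\theta\rangle/\Delta$, a standard Gaussian independent of $g(x)$. Pulling arm $K$ costs $(g(x)-\Delta\zeta)_+$. Therefore
$$\zeta^2\mathbf 1(a=K)\le\zeta^2\,\mathbf 1\big(g(x)\le\Delta|\zeta|+\rho_\star\zeta^2\big)+\mathrm{reg}/\rho_\star .$$
By (10), the first term has expectation at most $C\rho_\star^r$. Summed over rounds, the second has expectation at most $T\Gamma/\rho_\star=T\rho_\star^r$. Lemma C.1 and (11) give
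$$k/8<T\Delta^2/2+CMT\Delta^2\rho_\star^r .$$
Since $T\Delta^2/2\le k/16$ by (9), we conclude that
$$T\Delta^2\ge\frac{cd}{M\Gamma^{(K-2)/(K-1)}}. \tag{13}$$

**The cancelling case.** Let $\nu=1+1/r\in(1,2]$, $B=\lceil8T\Delta^2/s\rceil$ and $k=sB$. By (9) and (12),
$$8T\Delta^2\le k\le12T\Delta^2\le d/2 .$$
We will prove
$$M\Gamma B^{2\nu-1}\ge c/\ell^3. \tag{14}$$
This is immediate if $B\Gamma>1$, so assume $B\le1/\Gamma$.

Split the $k$ coordinates into $s$ blocks of size $B$, and let $\theta_{(i)}$ be the part of $\theta$ in block $i$. For $m\ge2$ and $i\in[s]$, draw an index $J_{m,i}$ uniformly from block $i$, independently of everything else. Set
$$\beta^{\star,(K)}=\theta,\qquad\beta^{(m,K)}=\theta-B\sum_{i=1}^s\theta_{J_{m,i}}e_{J_{m,i}}\quad(m\ge2).$$
In block $i$, this parameter is uniform over the $B$ vectors $b_j=\theta_{(i)}-B\theta_je_j$. With $\tau=Bh$, these satisfy
$$\sum_jb_j=0,\qquad\|b_j\|^2=B(B-1)h^2\le\tau^2,\qquad T\tau^2\le B^2/8. \tag{15}$$
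Moreover,
$$\|\beta^{(m,K)}\|^2\le s\tau^2=B\Delta^2\le\Delta^2/\Gamma\le7\Delta\le1\wedge49\Gamma .$$
Thus Condition 3 holds, $\tau\le1$, and $\|\beta^{(m,K)}\|\le7\sqrt\Gamma\le7\rho_\star$.

*Step 1: The regret budget bounds a moment of the sample size.* Fix $m\ge2$ and condition on all parameters. Let $N$ be the number of pulls of arm $K$ by instance $m$, and write $R=R_T^{(m)}$. We claim that
$$\mathbb EN^\nu\le CT^\nu\Gamma. \tag{16}$$

Let $V(\rho)$ count the rounds in which pulling arm $K$ would cost at most $\rho$. This count depends only on the contexts and is binomial. By (10) and $\|\beta^{(m,K)}\|\le7\rho_\star$, its mean is at most $C_1T\rho^r$ for all $\rho\ge\rho_\star$, where $C_1\ge1$ depends only on $K$.

For $j\ge0$, put $\mu_j=C_1T(2^j\rho_\star)^r$. By (12), $T\rho_\star^r\ge T\Gamma^2\ge1/196$, so $\mu_j\ge2^j/196$. Define
$$Y=\sup_{j\ge0}\big(V(2^j\rho_\star)-3\mu_j\big)_+ .$$
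A binomial variable $V$ with mean at most $\mu$ satisfies $\mathbb Ee^V\le e^{2\mu}$. Hence $\mathbb Ee^Y\le1+\sum_je^{-\mu_j}\le C$.

On every sample path, simultaneously for all $\rho\ge\rho_\star$,
$$N\le V(\rho)+R/\rho\le CT\rho^r+Y+R/\rho .$$
Taking $\rho=(\Gamma\vee R/T)^{1/(r+1)}$ gives $N^\nu\le CT^\nu(\Gamma+R/T)+CY^\nu$. Since $\mathbb ER\le T\Gamma$ and $T^\nu\Gamma\ge T\Gamma^2\ge1/196$, this proves (16).

*Step 2: Decomposing the information.* Let $\omega_{-i}$ collect the signs and the indices $J_{m,i'}$ of all blocks $i'\ne i$. By the chain rule and the independence of the blocks,
$$I\le\sum_{i=1}^sI(\theta_{(i)};\mathcal H_T\mid\omega_{-i}).$$
Fix $i$ and condition on $(\theta_{(i)},\omega_{-i})$. Let $P$ be the law of the transcript, which is a mixture over $(J_{m,i})_{m\ge2}$. Let $Q$ be its law when block $i$ of the parameter of arm $K$ is set to zero in every instance. As $Q$ does not depend on $\theta_{(i)}$, the $i$-th summand is at most $\mathbb ED_{\rm KL}(P\,\|\,Q)$.

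For an instance $m\ge2$, write $w_{t,j}=\langle x_t^{(m)},b_j\rangle$. When it pulls arm $K$, subtracting the known contribution of the other blocks from the reward leaves $\tilde y_t=w_{t,J_{m,i}}+\varepsilon_t^{(m)}$. The prior and the likelihood both factor over instances. Thus the indices $J_{m,i}$ are independent given the past, with posterior probabilities
$$\pi_{t,j}\propto e^{\Lambda_{t,j}},\qquad\Lambda_{t,j}=\sum_{t'<t:\,a_{t'}^{(m)}=K}\big(w_{t',j}\,\tilde y_{t'}-w_{t',j}^2/2\big).$$
The contexts and actions have the same conditional laws under $P$ and $Q$. The chain rule therefore gives
$$D_{\rm KL}(P\,\|\,Q)\le\frac{TBh^2}2+\sum_{m\ge2}\mathbb E_PF_m, \tag{17}$$
where the first term accounts for instance 1, and
$$F_m=\sum_{t:\,a_t^{(m)}=K}D_{\rm KL}\Big(\sum_j\pi_{t,j}\mathcal N(w_{t,j},1)\,\Big\|\,\mathcal N(0,1)\Big).$$

*Step 3: The information from one instance.* Fix $m\ge2$ and put $W=4\tau\sqrt\ell$. Let $\mathcal E$ be the event that both of the following hold:

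- $|w_{t,j}|\le W$ for all $t$ and $j$.
- For all $j$ and $n\le T$, the sum of $w_{t,j}\mathbf 1(|w_{t,j}|\le W)\varepsilon_t^{(m)}$ over the first $n\wedge N$ pulls of arm $K$ has absolute value at most $4W\sqrt{n\ell}$.

In the second requirement, each coefficient is determined before its Gaussian noise is drawn, and the squared coefficients sum to at most $nW^2$. The sum is therefore sub-Gaussian with variance proxy $nW^2$. A union bound gives $\mathbb P(\mathcal E^c)\le4BTe^{-8\ell}\le e^{-7\ell}$.

Since $\mathbb E\max_jw_{t,j}^4\le3B\tau^4\le3d$, the first bound of Lemma A.2 and the Cauchy–Schwarz inequality give
$$\mathbb E[F_m\mathbf 1(\mathcal E^c)]\le T\sqrt{3d}\,e^{-7\ell/2}\le\frac1{32M}.$$

Now work on $\mathcal E$, and put $z=NW^2$. If $z>1$, the first bound of Lemma A.2 gives $F_m\le z/2$. If $z\le1$, then for all $t$ and $j$,
$$|\Lambda_{t,j}|\le\tfrac32z+4\sqrt{z\ell}\le6\sqrt{z\ell}.$$
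By (15), $\sum_jw_{t,j}=0$, so the second bound of Lemma A.2 gives
$$F_m\le N\big(C\ell zW^2+W^4/2\big)\le C\ell z^2 .$$
Since $1<\nu\le2$, in both cases $F_m\le C\ell z^\nu\le C\ell^3\tau^{2\nu}N^\nu$. Combining this with (15) and (16),
$$\mathbb EF_m\le C\ell^3B^{2\nu}\Gamma+\frac1{32M}.$$

*Step 4: Combining the bounds.* Summing (17) over the blocks and using Lemma C.1,
$$\frac k8<I\le\frac{T\Delta^2}2+\frac s{32}+C\ell^3sM\Gamma B^{2\nu}.$$
The first two terms on the right total at most $3k/32$. As $k=sB$, this proves (14). Since $2\nu-1=K/(K-2)$, we obtain
$$T\Delta^2\ge\frac{sB}{12}\ge\frac{cs}{(\ell^3M\Gamma)^{(K-2)/K}}.$$
Together with (12) and (13), this proves the theorem. ∎

### C.4 Proofs of Corollaries 1 and 2

Define
$$\Gamma_1=\sqrt{\frac sT},\qquad\Gamma_2=\Big(\frac d{MT}\Big)^{\frac{K-1}{3K-4}},\qquad\Gamma_3=\Big(\frac{s^K}{M^{K-2}T^K}\Big)^{\frac1{3K-2}}.$$
Then $\Psi_K=T(\Gamma_1+\Gamma_2+\Gamma_3)$. The $i$-th term of (6) is at most $T\Gamma^2$ exactly when $\Gamma\ge\Gamma_i$.

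*Upper bound in Corollary 1.* Letting $\Gamma\to0$ in Theorem 1 gives $\mathcal R\le C\ell^2(T\wedge\sqrt{dT})$. If $\Gamma:=\max_i\Gamma_i\le1$, then $\kappa(\Gamma)\le3T\Gamma^2$, and Theorem 1 also gives $\mathcal R\le C\ell^2\Psi_K$. Otherwise $\Psi_K>T$, and the first bound suffices.

*Lower bound in Corollary 1.* Given $A$, put $\Gamma=\max_m\overline R^{(m)}(A)/T$, which is positive by Theorem 2. If $\Gamma>1$ there is nothing to prove. Otherwise, Theorem 2 gives
$$T\Gamma^2\ge c\min\Big\{d,\ T,\ s+\frac d{M\Gamma^{(K-2)/(K-1)}}+\frac s{(\ell^3M\Gamma)^{(K-2)/K}}\Big\}.$$
Solving for $\Gamma$ and using $3(K-2)/(3K-2)\le1$, we find
$$\Gamma\ge c\min\big\{1,\ \sqrt{d/T},\ \Gamma_1+\Gamma_2+\Gamma_3/\ell\big\}. \tag{18}$$

*Corollary 2.* If $T\ge dM^{2(K-1)/(K-2)}$, then $\sqrt{d/T}\le1\wedge\Gamma_2$, and (18) proves part 1. For part 2, define $\Gamma$ as above and again assume $\Gamma\le1$. Theorem 2 with $m=1$ and $T\ge d$ gives
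$$\lambda^2\ge c\min\{M,\ \Gamma^{-(K-2)/(K-1)}\}.$$
When $\lambda/\sqrt M$ is below a sufficiently small constant, this forces $\Gamma\ge c\lambda^{-2(K-1)/(K-2)}$. ∎
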